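\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\title{A Square-Root Threshold for Continuous Activity Maximization on Fine Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous activity maximization (CAM), introduced by Guo, Chen and Wu, divides a budget $k$ among $d$ marketing actions, in steps of $t$, to maximize the expected strength of the edges between active users. Their approximation ratio is data-dependent and can be arbitrarily small. We study how far it can be improved on fine lattices, where $k/t\geq 2d$, and find a threshold at square-root growth of the strategy functions $h_u$. If every $1-h_u^2$ is positive and log-convex, then the objective is concave on every network, and ratio $1-dt/k$ is attainable up to an additive sampling error. When users share a response curve, this condition is also necessary for concavity on every network. For personalized marketing with the curve $1-\exp(-z^\gamma)$, the ratio therefore tends to $1$ as the lattice is refined if $\gamma\leq1/2$. If $1/2<\gamma<1$ and the budget per user is at least a constant $b\leq1$, the best polynomial-time ratio is $\Theta_\gamma(b^{2\gamma-1})$, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Under the same assumptions, we characterize all concave response curves that allow a constant ratio. When users respond to linear combinations of actions, this characterization needs only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and the log-convexity condition is necessary for ratios tending to $1$.
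\end{abstract}

\begin{IEEEkeywords}
Activity Maximization, Response Curve, Concavity, Hardness of Approximation, Small-Set Expansion, Lattice
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{} campaign on a social platform may be valued by the people it reaches or by the conversations it starts. Influence maximization (IM) \cite{kempe} counts people. Its objective is submodular under the independent cascade (IC) and linear threshold (LT) models, so greedy selection has ratio $1-1/e-\varepsilon$. Activity maximization \cite{wang} counts conversations: an edge pays its strength when both endpoints are active. The two endpoints may need two different seeds, which destroys submodularity and makes densest $k$-subgraph a special case.

Guo, Chen and Wu \cite{guo} replaced the seed set by a vector $\vec{x}$ of investments, under which user $u$ becomes a seed with probability $h_u(\vec{x})$. They proved that the resulting problem, continuous activity maximization (CAM), is NP-hard and that its objective is neither DR-submodular nor DR-supermodular. Their sandwich algorithm has a data-dependent ratio. Their hardness proof and counterexamples all use $0/1$ strategies, which reduce CAM to the discrete problem. This leaves open how the shape of the strategy functions affects approximability.

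A single edge suggests an answer. If both endpoints receive $z$ and respond with probability $z^\gamma$, the edge earns $z^{2\gamma}$. For $\gamma>1/2$ it pays to concentrate the budget on a small dense part of the network, which may be hard to find. For $\gamma\leq1/2$ this incentive disappears. Diffusion complicates the picture, because the endpoints can have many ancestors and can share some of them. Indeed, concavity of $h_u^2$ does not make the objective concave. The right condition turns out to be log-convexity of $1-h_u^2$.

Our contributions are listed below. The algorithms require a fine lattice, $k/t\geq2d$, and incur an additive sampling error that can be made arbitrarily small.
\begin{enumerate}
\item If every $1-h_u^2$ is positive and log-convex, the CAM objective is concave on every IC or LT network. For a common response curve the converse holds (Theorem~\ref{t:concave}). Concavity gives ratio $1-dt/k$ (Theorem~\ref{t:scheme}).
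\item We attach an explicit index $\sigma_r(b)$ to each concave response curve $r$. In personalized marketing with budget at least $b$ per user, a warm-started greedy algorithm has ratio $\sigma_r(b)/27$ (Theorem~\ref{t:greedy}). Under the Small-Set Expansion Hypothesis (SSEH), it is NP-hard to beat $O_\varepsilon(\sigma_r(b)^{1-\varepsilon})$ for any curve, and to beat $O_\gamma(\sigma_r(b))$ for curves of elasticity at most $\gamma<1$ (Theorem~\ref{t:sse}).
\item The same algorithm has ratio $0.15$ for all monotone DR-submodular strategy functions of elasticity at most $1/2$. For any larger bound on the elasticity, achieving any constant ratio is NP-hard (Theorem~\ref{t:np} and Corollary~\ref{c:weibull}).
\item When users respond through a common curve to linear combinations of actions, every curve falls into one of three explicit classes, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$: ratios tending to $1$, a constant ratio bounded away from $1$, or no constant ratio (Corollary~\ref{c:class}).
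\end{enumerate}
Some restriction on the lattice is unavoidable. In the last setting, no curve allows a constant ratio on all lattices (Remark~\ref{r:coarse}).

\textbf{Organization:} Sec.~II reviews earlier work and Sec.~III fixes the model. Sec.~IV characterizes concavity. The hardness bounds are in Sec.~V and the algorithms in Sec.~VI. Sec.~VII applies them to specific curves, and Sec.~VIII concludes.

\section{Related Work}
General marketing strategies go back to Kempe et al.\ \cite{kempe}. Yang et al.\ \cite{yang} studied personalized discounts, and Chen et al.\ \cite{lattice} gave scalable algorithms for IM on a lattice. Wang et al.\ \cite{wang} introduced activity maximization and its edge sampling, and applied the sandwich method of Lu et al.\ \cite{lu}. Their reduction transfers hardness results for densest $k$-subgraph \cite{manurangsi,ghoshal,rashkovits} to the discrete problem. In particular, SSEH excludes ratios much better than $k/n$ there \cite{ghoshal}. That reduction does not account for spreading small investments under a curve such as $z^\gamma$. To our knowledge, no earlier work classifies CAM by its strategy functions.

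Several ideas below have precedents. Dughmi et al.\ \cite{dry} made coverage concave through the probabilities $1-e^{-z}$. Theorem~\ref{t:concave} is an analogue for two correlated coverage events, with extremal curve $\sqrt{1-e^{-z}}$. Without diffusion and saturation, the tractability of $\sum A_{uv}(x_ux_v)^\gamma$ for $\gamma\leq1/2$ is known from norms of nonnegative matrices \cite{bv}. Barak et al.\ \cite{barak} connected hypercontractive norms with small-set expansion. Our first reduction uses a connection of this kind, starting from a theorem of Raghavendra et al.\ \cite{rst}. Our second reduction follows the pattern of Feige \cite{feige} and Barman et al.\ \cite{barman}, with uninformative questions in the spirit of Feige and Kilian \cite{fk}. The last step of the greedy analysis is the usual submodularity-ratio argument \cite{das,kuhnle}.

\section{Problem Formulation}
This section recalls CAM and defines the conditions on strategy functions that we use.

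\subsection{Influence Model and Realization}
The network $G=(V,E)$ is directed, with $n$ users and $m$ edges. Each edge has a diffusion parameter in $[0,1]$ and a strength $A_{uv}\geq0$. We write $T=\sum_{(u,v)\in E}A_{uv}$. As in the counterexample of \cite[Theorem 3]{guo}, a parameter may be zero.

A realization is a random set of live edges. Under IC, edges are live independently, with their parameters as probabilities. Under LT, the parameters entering a user sum to at most $1$, and each user independently selects at most one incoming edge with these probabilities. A user is active if some seed reaches it along live edges. All results hold for both models.

\subsection{Problem Definition}
Under $\vec{x}\in\R_+^d$, each user $u$ independently becomes a seed with probability $h_u(\vec{x})$. The functions $h_u$ are continuous and nondecreasing. We assume that they can be evaluated efficiently, and we ignore numerical precision. The objective is
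\[
f_c(\vec{x})=\sum_{(u,v)\in E}A_{uv}\Pr[u\text{ and }v\text{ are active}].
\]
A vector is feasible if it lies in $\mathcal{X}=\{0,t,2t,\dots\}^d$ and $|\vec{x}|=\sum_jx_j\leq k$. CAM asks for a feasible vector of maximum value $\OPT$. We take $K=k/t$ to be an integer, and call the lattice \emph{fine} if $K\geq2d$. A function $g$ is DR-submodular if each increment $\Delta_jg(\vec{x})=g(\vec{x}+t\vec{e}_j)-g(\vec{x})$ is nonincreasing in $\vec{x}\in\mathcal{X}$.

An RE-sample $\mu=(N_1,N_2)$ \cite{wang,guo} is drawn by choosing $(u,v)$ with probability $A_{uv}/T$ and choosing a realization. The sets $N_1$ and $N_2$ consist of the users that reach $u$ and $v$. Let $H_0,H_1,H_2$ be the functions $1-\prod_{s\in P}(1-h_s)$ for $P=N_1\cap N_2$, $N_1\setminus N_2$ and $N_2\setminus N_1$, respectively. These three sets are disjoint and seeds are independent, so
\begin{equation}\label{e:re}
f_c=T\cdot\E_\mu[F_\mu],\qquad F_\mu=1-(1-H_0)(1-H_1H_2).
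\end{equation}

\begin{defn}[Response curve]
A response curve is a continuous, nondecreasing, concave function $r:\R_+\to[0,1]$ with $r(0)=0$ that is not identically zero. An instance is \emph{pooled} if $h_u(\vec{x})=r(\langle\vec{c}_u,\vec{x}\rangle)$ for given vectors $\vec{c}_u\geq0$. It is \emph{personalized} if $d=n$ and $h_u(\vec{x})=r(x_u)$.
\end{defn}
These strategy functions are monotone and DR-submodular, as \cite{guo} requires. The experiments there are personalized, with $r(z)=2z-z^2$ on $[0,1]$. We extend this curve by $1$ for $z>1$.

\begin{defn}[Growth conditions]
A function $h$ with values in $[0,1]$ is \emph{admissible} if $h<1$ everywhere and $-\ln(1-h^2)$ is concave. It has \emph{elasticity at most $\gamma$} if $h(\lambda\vec{x})\geq\lambda^\gamma h(\vec{x})$ for all $\vec{x}$ and $\lambda\in(0,1]$. The \emph{index} of a response curve at $b\geq0$ is
\[
\sigma_r(b)=\inf\left\{\frac{r(y)^2/y}{r(z)^2/z}:\ b\leq y\leq z,\ y>0\right\}.
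\]
\end{defn}
A small index means that $r$ grows much faster than a square root somewhere beyond $b$. The index is nondecreasing in $b$, satisfies $r(b)^2\leq\sigma_r(b)\leq1$, and tends to $\sigma_r(0)$ as $b\to0$.

\begin{defn}[Ratio and gap]
A randomized algorithm has \emph{ratio} $\rho$ if, given $\varepsilon>0$, it runs in time polynomial in the input size, $K$ and $1/\varepsilon$, and with probability at least $2/3$ returns a feasible $\vec{x}$ with $f_c(\vec{x})\geq\rho\,\OPT-\varepsilon T$. A class of instances has \emph{gap} $\rho<1$ if, for some constant $\beta>0$, it is NP-hard to distinguish $\OPT\geq\beta T$ from $\OPT\leq\rho\beta T$ in that class, with $K$ polynomially bounded.
\end{defn}
Since $f_c$ can be estimated by sampling, gap $\rho$ excludes every constant ratio above $\rho$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\begin{rem}
In a personalized instance on a fine lattice, splitting the budget between the endpoints of the strongest edge shows that $\OPT\geq r(k/4)^2T/m$. For a fixed curve and $k$ bounded below by a positive constant, the additive error can therefore be made multiplicative in polynomial time.
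\end{rem}

\section{Properties of CAM}
This section determines when the objective is concave. The first half of the next lemma is a classical criterion for quasi-arithmetic sums; see \cite[Sec.~3.16]{hlp}.

\begin{lem}\label{l:sum}
Let $\Psi$ be an increasing bijection of $\R_+$ that is twice continuously differentiable on $(0,\infty)$, with $\Psi',\Psi''>0$ there. Suppose that $Q=\Psi'/\Psi''$ is superadditive. Then, on $\R_+^2$,
\[
M(y_1,y_2)=\Psi\bigl(\Psi^{-1}(y_1)+\Psi^{-1}(y_2)\bigr)\text{ is concave, and }
D(y_1,y_2)=\Psi\bigl(|\Psi^{-1}(y_1)-\Psi^{-1}(y_2)|\bigr)\text{ is convex.}
\]
\end{lem}
\begin{proof}
Move $(y_1,y_2)$ at constant velocity in the open quadrant. Put $a_i=\Psi^{-1}(y_i)$ and $a=a_1+a_2$. Differentiating $\Psi(a_i)=y_i$ twice gives $\ddot a_i=-\dot a_i^2/Q(a_i)$. Hence
\[
\ddot M=\Psi'(a)\left[\frac{(\dot a_1+\dot a_2)^2}{Q(a)}-\frac{\dot a_1^2}{Q(a_1)}-\frac{\dot a_2^2}{Q(a_2)}\right]\leq0,
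\]
by $Q(a)\geq Q(a_1)+Q(a_2)$ and Cauchy--Schwarz. Concavity extends to the boundary by continuity.

For $y_3\geq0$, the inequality $D(y_1,y_2)\leq y_3$ holds exactly when $y_1\leq M(y_2,y_3)$ and $y_2\leq M(y_1,y_3)$. Both conditions define convex sets, so the epigraph of $D$ is convex.
\end{proof}

\begin{lem}\label{l:closure}
Let $g_1,g_2$ be admissible. Then (a) $1-(1-g_1)(1-g_2)$ is admissible, (b) $1-g_1g_2$ is log-convex, and (c) $1-g_1$ is log-convex.
\end{lem}
\begin{proof}
The functions $y_i=-\ln(1-g_i^2)$ are concave. In each part it suffices to write the relevant negative logarithm as a concave nondecreasing function of $(y_1,y_2)$.

(a) Write $g_i=1-e^{-a_i}$. Then $y_i=\Psi(a_i)$ for $\Psi(a)=a-\ln(2-e^{-a})$, and
\begin{equation}\label{e:psi}
\Psi'(a)=\frac{2(1-e^{-a})}{2-e^{-a}},\qquad
\Psi''(a)=\frac{2e^{-a}}{(2-e^{-a})^2},\qquad
Q(a)=2e^a-3+e^{-a}.
\end{equation}
The function $Q$ is convex and vanishes at $0$, so it is superadditive. For $g=1-(1-g_1)(1-g_2)=1-e^{-a_1-a_2}$ we have $-\ln(1-g^2)=M(y_1,y_2)$. This is nondecreasing, and it is concave by Lemma~\ref{l:sum}.

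(b) Now write $g_i=\tanh a_i$. Then $y_i=\Psi(a_i)$ for $\Psi(a)=2\ln\cosh a$, and $Q(a)=\frac12\sinh2a$ is superadditive. The identity $1-g_1g_2=\cosh(a_1-a_2)/(\cosh a_1\cosh a_2)$ gives
\[
-\ln(1-g_1g_2)=\tfrac12\bigl(y_1+y_2-D(y_1,y_2)\bigr).
\]
The right side is concave in $(y_1,y_2)$ by Lemma~\ref{l:sum}, and the left side is nondecreasing in each $y_i$.

(c) We have $-\ln(1-g_1)=y_1+\ln\bigl(1+\sqrt{1-e^{-y_1}}\bigr)$, which is concave and nondecreasing in $y_1$.
\end{proof}

\begin{thm}\label{t:concave}
If every $h_u$ is admissible, then every $F_\mu$, and hence $f_c$, is concave on $\R_+^d$. Conversely, if $f_c$ is concave for every personalized instance with response curve $r$, then $r$ is admissible.
\end{thm}
\begin{proof}
The zero function is admissible, so $H_0,H_1,H_2$ are admissible by Lemma~\ref{l:closure}(a) and induction. By parts (b) and (c), $1-F_\mu=(1-H_0)(1-H_1H_2)$ is log-convex and therefore convex. Equation~\eqref{e:re} gives the first claim.

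For the converse, take a path $s_1\to\cdots\to s_N$ and edges $s_N\to u$, $s_N\to v$, all with parameter $1$ and strength $0$. Add the edge $(u,v)$ with parameter $0$ and strength $1$. In both models,
\begin{equation}\label{e:fork}
1-f_c(\vec{x})=\bigl(1-r(x_u)r(x_v)\bigr)\prod_{i=1}^N\bigl(1-r(x_{s_i})\bigr).
\end{equation}
Put $g=1-r^2$. Investing $y$ in every $s_i$ and $z$ in both $u$ and $v$ shows that $(1-r(y))^Ng(z)$ is convex for every $N$.

Choose a point $y_0>0$ at which $r$ is differentiable, $r'(y_0)>0$ and $r(y_0)<1$. Such a point exists because $r$ is concave and rises continuously from $0$. Substitute $y=y_0+\tau(1-r(y_0))/(Nr'(y_0))$, divide by $(1-r(y_0))^N$, and let $N\to\infty$. The limit $e^{-\tau}g(z)$ is convex on $\R\times\R_+$. Applying this at $(\tau,z_1)$ and $(-\tau,z_2)$ gives
\[
g\Bigl(\frac{z_1+z_2}{2}\Bigr)\leq\inf_\tau\frac{e^{-\tau}g(z_1)+e^{\tau}g(z_2)}{2}=\sqrt{g(z_1)g(z_2)}.
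\]
If $g(z)=0$, this forces $g(z/2^i)=0$ for all $i$, contradicting continuity and $g(0)=1$. So $g$ is positive. Finally, $\ln g$ is continuous and midpoint convex, hence convex.
\end{proof}

By Lemma~\ref{l:closure}(a), the first claim also covers independent strategy activation \cite{lattice,guo}, where $h_u(\vec{x})=1-\prod_j(1-q_{uj}(x_j))$, whenever each $q_{uj}$ is admissible.

\section{Hardness Bounds}
We first bound the attainable ratio in personalized marketing under SSEH. We then treat pooled marketing without that hypothesis.

\subsection{Personalized Marketing}
For a regular graph on a vertex set $U$, possibly with edge weights, let $W$ be its symmetric random-walk matrix. Volumes, norms and inner products refer to the uniform probability measure on $U$. The expansion of $S$ is $1-\langle1_S,W1_S\rangle/\vol(S)$.

SSEH \cite{rs} asserts that for every $\eta>0$ there is $\delta>0$ for which the following cases are NP-hard to distinguish: some set of volume $\delta$ has expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

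Let $\Gamma_\kappa(v)$ be the probability that two standard Gaussians with correlation $\kappa$ both lie below their $v$-quantile. We use the main theorem of \cite{rst}, in the form for regular graphs stated in \cite{wapl}, with its noise parameter fixed to a small constant.

\begin{lem}[\cite{rst}]\label{l:rst}
Assume SSEH. There is an absolute constant $\kappa\in(0,1)$ such that, for every integer $q\geq2$ and every $\eta>0$, the following cases are NP-hard to distinguish for a regular graph.
\begin{itemize}
\item Yes: some set $S$ has $\vol(S)=1/q$ and $\langle1_S,W1_S\rangle\geq\vol(S)/2$.
\item No: every set $S$ has $\langle1_S,W1_S\rangle\leq\Gamma_\kappa(\vol(S))+\eta$.
\end{itemize}
\end{lem}
Gaussian hypercontractivity gives $\Gamma_\kappa(v)\leq v^{2/(1+\kappa)}$ \cite{odonnell}. With the absolute constant $c=(1-\kappa)/(1+\kappa)\in(0,1)$, the No case therefore implies
\begin{equation}\label{e:no}
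\langle1_S,W1_S\rangle\leq\vol(S)^{1+c}+\eta\qquad\text{for all }S\subseteq U.
\end{equation}
A marketing strategy may use many investment levels at once, so a bound on sets is not enough. The next lemma turns \eqref{e:no} into a bound on functions, without a loss that depends on the number of levels.

\begin{lem}\label{l:smooth}
Let $1<p<2$ and $p^*=p/(p-1)$. There are an even integer $\ell$ and a constant $B$, depending only on $p$, with the following property. For every $\zeta>0$ there is $\eta>0$ such that \eqref{e:no} implies
\[
\|W^\ell g\|_{p^*}\leq B\|g\|_p+\zeta\qquad\text{for all }g:U\to[0,1].
\]
\end{lem}
\begin{proof}
We first analyze one step. Let $a>1$ and $a'=a+c(a-1)/2$, and suppose $M=\|g\|_a>0$. For $\lambda\geq1$, put
\[
S_1=\{g>\lambda M\},\qquad S_2=\{Wg>2\lambda M\}.
\]
Since $W$ contracts the $a$-norm, Markov's inequality bounds both volumes by $\lambda^{-a}$. Applying \eqref{e:no} to their union gives $\langle1_{S_2},W1_{S_1}\rangle\leq4\lambda^{-a(1+c)}+\eta$.

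Now split $g$ according to $S_1$, and apply H\"older's inequality over a random edge:
\[
2\lambda M\vol(S_2)\leq\langle1_{S_2},Wg\rangle
\leq\lambda M\vol(S_2)+M\langle1_{S_2},W1_{S_1}\rangle^{1-1/a}.
\]
It follows that $\vol(S_2)\leq4\lambda^{-a-c(a-1)}+\eta^{1-1/a}$. As $0\leq Wg\leq1$,
\[
\|Wg\|_{a'}^{a'}=\int_0^1a'\tau^{a'-1}\vol\{Wg>\tau\}\,d\tau
\leq(2M)^{a'}\left(1+4a'\int_1^\infty\lambda^{-1-c(a-1)/2}d\lambda\right)+\eta^{1-1/a}.
\]
The last integral is finite. Thus
\[
\|Wg\|_{a'}\leq B_a\|g\|_a+\eta^{(1-1/a)/a'},
\]
where $B_a$ depends only on $a$. This also holds for $g=0$.

Since $W$ preserves the range $[0,1]$, we may iterate along the exponents $a_i=1+(1+c/2)^i(p-1)$. Choose an even $\ell$ with $a_\ell\geq p^*$, and let $B=\prod_{i<\ell}B_{a_i}$. The accumulated additive error depends only on $p$ and $\eta$, and tends to $0$ with $\eta$.
\end{proof}

\begin{thm}\label{t:sse}
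Assume SSEH. For every $\gamma\in(1/2,1)$ there is a constant $C_\gamma$ such that, for every response curve $r$ and every constant $b>0$, personalized CAM on fine lattices with $k/n\geq b$ has
\begin{enumerate}
\item[(i)] gap $C_\gamma\,\sigma_r(b)$, if $r$ has elasticity at most $\gamma$;
\item[(ii)] gap $C_\gamma\,\sigma_r(b)^{2\gamma-1}$, with no condition on the elasticity,
\end{enumerate}
whenever the stated number is below $1$. Any polynomially bounded $K\geq2n$ may be prescribed.
\end{thm}
\begin{proof}
Take $\ell$ and $B$ from Lemma~\ref{l:smooth} with $p=1/\gamma$. Write $\sigma=\sigma_r(b)>0$. By continuity there are rationals $y,z$ with $b\leq y\leq z$ and
\begin{equation}\label{e:yz}
r(y)^2/y\leq2\sigma\,r(z)^2/z.
\end{equation}
Let $q=\lfloor z/y\rfloor+1$, so that $q\geq2$ and $z/y\leq q\leq2z/y$. Put $\Lambda=1$ in case (i) and $\Lambda=\sigma^{\gamma-1}$ in case (ii). We claim that
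\begin{equation}\label{e:major}
r(wy)\leq\Lambda\,r(y)\max\{1,w\}^\gamma\qquad\text{for all }w\geq0.
\end{equation}
For $w\leq1$ this follows from monotonicity. For $w>1$ in case (i), it is the elasticity bound. For $w>1$ in case (ii), concavity gives $r(wy)\leq w\,r(y)$, and the definition of $\sigma$ gives $r(wy)\leq\sqrt{w/\sigma}\,r(y)$. The geometric mean of these bounds, with weights $2\gamma-1$ and $2-2\gamma$, is \eqref{e:major}.

Choose $\eta$ in Lemma~\ref{l:smooth} for $\zeta=B\Lambda^2r(y)^2$, and take a graph from Lemma~\ref{l:rst} with parameters $q,\eta$. Create two users $v_1,v_2$ for each $v\in U$. Give the edge $(u_1,v_2)$ diffusion parameter $0$ and strength $(W^\ell)_{uv}/|U|$. Set $k=yn$, where $n=2|U|$. Then $T=1$, $t\leq y/2$, and
\[
f_c(\vec{x})=\langle g_1,W^\ell g_2\rangle,\qquad g_i(v)=r(x_{v_i}).
\]

In the Yes case, invest $qy$, rounded down to the lattice, in both copies of every vertex of $S$. This is feasible. Each such user receives at least $z/2$ and becomes a seed with probability at least $r(z)/2$. Since $\ell$ is even, Jensen's inequality in an eigenbasis of $W$ gives $\langle1_S,W^\ell1_S\rangle\geq2^{-\ell}/q$. By \eqref{e:yz},
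\[
\OPT\geq\frac{r(z)^2}{2^{\ell+2}q}\geq\frac{y\,r(z)^2}{2^{\ell+3}z}\geq\frac{r(y)^2}{2^{\ell+4}\sigma}.
\]

In the No case, let $\vec{x}\geq0$ be any real vector with $|\vec{x}|\leq k$. The average investment on either side is at most $2y$. By \eqref{e:major},
\[
\|g_i\|_p^p\leq(\Lambda r(y))^p\,\E_v[1+x_{v_i}/y]\leq3(\Lambda r(y))^p.
\]
Hence $\|g_i\|_p\leq\min\{1,3\Lambda r(y)\}$. H\"older's inequality and Lemma~\ref{l:smooth} give
\[
f_c(\vec{x})\leq\|g_1\|_p\bigl(B\|g_2\|_p+\zeta\bigr)\leq10B\Lambda^2r(y)^2.
\]
The quotient of the two bounds is $C_\gamma\Lambda^2\sigma$, where $C_\gamma=10B\cdot2^{\ell+4}$ depends only on $\gamma$. This proves both cases.
\end{proof}

\subsection{Pooled Marketing}
A projection game consists of a distribution on pairs $(i,j)\in I\times J$ and maps $\pi_{ij}:\Sigma\to\Sigma'$. Its value is the maximum of $\Pr[\pi_{ij}(a_i)=a'_j]$ over labelings $(a_i)$ and $(a'_j)$. We use two published results.
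\begin{itemize}
\item For some $\eta_0>0$, it is NP-hard to distinguish satisfiable 3SAT formulas, with three distinct variables per clause, from those in which every assignment violates at least an $\eta_0$ fraction of the clauses \cite{pcp}.
\item For fixed alphabets and value bounded away from $1$, the value of the $\ell$-fold parallel repetition tends to $0$ with $\ell$, uniformly over the games \cite{raz}.
\end{itemize}

\begin{lem}\label{l:game}
For every rational $\delta\in(0,1)$, it is NP-hard to distinguish value $1$ from value at most $\delta$ in projection games with constant alphabets, $i$ uniform on $I$, and $\Var_j(\E[g(i)\mid j])\leq\delta\,\Var(g)$ for all $g:I\to\R$.
\end{lem}
\begin{proof}
Let $i$ be a uniform clause, labeled by one of its seven satisfying assignments. With probability $\delta$, let $j$ be a uniform variable of the clause, and let $\pi_{ij}$ read its value. Otherwise let $j$ be a single dummy question, with $\pi_{ij}\equiv0$. The value is $1$ in the satisfiable case and at most $1-\delta\eta_0/3$ in the other case.

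Let $P$ be the transition matrix of the walk $i\to j\to i'$. It is symmetric and positive semidefinite, and $\Var_j(\E[g\mid j])=\langle g,Pg\rangle$ when $\E g=0$. The dummy question makes $i'$ uniform, so the eigenvalues of $P$ on mean-zero functions lie in $[0,\delta]$. The same holds for every tensor power of $P$. A constant number of parallel repetitions completes the proof.
\end{proof}

\begin{lem}\label{l:reduce}
Fix a response curve $r$ and a network on $q$ users with total strength $1$. Let $\phi:\R_+^q\to[0,1]$ be its personalized objective. Let $Z$ be a random vector in $\R_+^q$ with finitely many values, all values and probabilities being rational. For every $\varepsilon>0$, it is NP-hard to distinguish $\OPT\geq\E\phi(Z)$ from $\OPT\leq\phi(\E Z)+\varepsilon$ in pooled instances with curve $r$ and $T=1$. This holds for any $t$ with $1/t$ an integer.
\end{lem}
\begin{proof}
The function $\phi$ is continuous and nondecreasing. It is concave in each variable separately, because the objective is affine and nondecreasing in each seeding probability.

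Take a game from Lemma~\ref{l:game}, with $\delta$ chosen below. The actions are the pairs $(i,a)\in I\times\Sigma$, and $k=|I|$. Consider the following experiment. Draw $j$, draw $i_1,\dots,i_q$ independently conditional on $j$, and draw an independent copy $Z^{a'}$ of $Z$ for each $a'\in\Sigma'$. There are polynomially many outcomes. For each outcome, create a disjoint copy of the fixed network, with strengths multiplied by the probability of that outcome. Its $s$th user has strategy function $r(X_s)$, where
\[
X_s=\sum_{a\in\Sigma}Z_s^{\pi_{i_sj}(a)}x_{i_s,a}.
\]
Thus $T=1$ and $f_c(\vec{x})=\E\phi(X_1,\dots,X_q)$.

If the game has value $1$, invest $1$ in each pair $(i,a_i)$ of a perfect labeling. Then $(X_1,\dots,X_q)=Z^{a'_j}$, so the value is $\E\phi(Z)$.

Suppose that the game has value at most $\delta$, and let $\vec{x}\geq0$ satisfy $|\vec{x}|\leq k$. The masses $m_i=\sum_ax_{i,a}$ have mean at most $1$. Put $L=3q/\varepsilon$, and set $x_{i,a}=0$ whenever $m_i>L$. Each $i_s$ is uniform, so this lowers $f_c$ by at most $q/L=\varepsilon/3$. We keep the same notation for the truncated vector.

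Conditional on $j$ and all the $Z^{a'}$, the variables $X_s$ are independent. Jensen's inequality, applied to one variable at a time, gives $f_c(\vec{x})\leq\E\phi(Y)$, where
\[
Y=\sum_{a'}y_{j,a'}Z^{a'},\qquad
y_{j,a'}=\E\Bigl[\sum_{a:\pi_{ij}(a)=a'}x_{i,a}\Bigm|j\Bigr].
\]
Label each $i$ at random, using $a$ with probability at least $x_{i,a}/L$, and label $j$ by a maximizer of $y_{j,a'}$. Since the game has value at most $\delta$, we get $\E_j\max_{a'}y_{j,a'}\leq L\delta$. Also, $M_j=\sum_{a'}y_{j,a'}=\E[m_i\mid j]$ satisfies $M_j\leq L$, $\E M_j\leq1$ and $\Var(M_j)\leq\delta L^2$.

Let $R$ bound all entries of $Z$. Then $\E Y\leq\E Z$ coordinatewise, and conditioning on $j$ gives
\[
\Var(Y_s)\leq R^2\,\E_j\sum_{a'}y_{j,a'}^2+R^2\,\Var(M_j)\leq2R^2L^2\delta.
\]
Choose $\tau>0$ with $\phi(\E Z+\tau\vec{1})\leq\phi(\E Z)+\varepsilon/3$. Then choose $\delta$ with $2qR^2L^2\delta/\tau^2\leq\varepsilon/3$. By Chebyshev's inequality, $Y\leq\E Z+\tau\vec{1}$ except with probability $\varepsilon/3$. The three errors add up to $\varepsilon$.
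\end{proof}

\begin{thm}\label{t:np}
For every response curve $r$, pooled CAM has gap $\rho$ for every $\rho\in(\sigma_r(0),1)$. If $r$ is not admissible, it has some gap $\rho_r<1$. Both statements hold, with the same gaps, for every polynomially bounded integer $1/t$, and hence for arbitrarily small $d/K$.
\end{thm}
\begin{proof}
For the first claim, use a single edge with parameter $0$, so that $\phi(z_1,z_2)=r(z_1)r(z_2)$. Choose rationals $0<y\leq z$ with $r(y)^2/y<\rho\,r(z)^2/z$. Let $Z=(z,z)$ with probability $y/z$, and $Z=(0,0)$ otherwise. Then $\phi(\E Z)<\rho\,\E\phi(Z)$, and Lemma~\ref{l:reduce} applies with a small $\varepsilon$.

If $r$ is not admissible, the objective $\phi$ of some network in \eqref{e:fork} is not concave, by the proof of Theorem~\ref{t:concave}. Being continuous, it violates midpoint concavity at two rational points. Apply Lemma~\ref{l:reduce} with $Z$ uniform on these points.
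\end{proof}

\begin{rem}\label{r:coarse}
On coarse lattices, pooled CAM has arbitrarily small gaps for every curve $r$. Apply the first construction to $r_1(z)=\min\{1,z\}$, with $z=1$, $t=1$ and a small $y$. Every $\langle\vec{c}_u,\vec{x}\rangle$ is then an integer, and $r(1)r_1\leq r\leq r_1$ on the nonnegative integers. After replacing $r_1$ by $r$, the two cases become $\OPT\geq r(1)^2y$ and $\OPT\leq y^2+\varepsilon$.
\end{rem}

\section{Algorithms}
Both algorithms optimize the estimator of \cite{guo}.

\subsection{Sampling Techniques}
Draw $\theta=\lceil8\varepsilon^{-2}\ln(6(K+1)^d)\rceil$ independent RE-samples, and let $\hat f_c=(T/\theta)\sum_\mu F_\mu$. There are at most $(K+1)^d$ feasible vectors, and $0\leq F_\mu\leq1$. By Hoeffding's inequality, with probability at least $2/3$ we have $|\hat f_c-f_c|\leq\varepsilon T/4$ at all of them. Let $\vec{x}^*$ be an optimal feasible vector. To obtain ratio $\rho$, it therefore suffices to find a feasible $\vec{x}$ with
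\begin{equation}\label{e:goal}
\hat f_c(\vec{x})\geq\rho\,\hat f_c(\vec{x}^*)-\varepsilon T/2.
\end{equation}

\subsection{Concave Maximization}
\begin{thm}\label{t:scheme}
If every $h_u$ is admissible and $K>d$, CAM has an algorithm with ratio $1-d/K$.
\end{thm}
\begin{proof}
By Theorem~\ref{t:concave}, $\hat f_c$ is concave, with values in $[0,T]$. A bounded concave function given by a value oracle can be maximized over a simplex in polynomial time, to any inverse-polynomial fraction of its range, by the ellipsoid method \cite[Sec.~4.3]{gls}. Do this on $\{\vec{x}\geq0:|\vec{x}|\leq k-dt\}$, with error $\varepsilon T/2$.

This simplex contains $(1-d/K)\vec{x}^*$, whose value is at least $(1-d/K)\hat f_c(\vec{x}^*)$ by concavity and nonnegativity. Round the computed point up to the lattice. This costs at most $dt$ and does not lower $\hat f_c$, so \eqref{e:goal} holds.
\end{proof}

\subsection{Lattice-Greedy with a Warm Start}
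Guo et al.\ run lattice-Greedy on $\hat f_c$ from the origin, as a heuristic without a guarantee. Algorithm~\ref{a:greedy} differs only in first spreading up to half of the budget evenly.

\begin{algorithm}[h]
\caption{Warm-started lattice-Greedy}\label{a:greedy}
\begin{algorithmic}[1]
\STATE $\vec{x}\leftarrow\vec{x}^0=t\lfloor K/(2d)\rfloor\vec{1}$
\WHILE{$|\vec{x}|<k$}
\STATE choose $j$ maximizing $\Delta_j\hat f_c(\vec{x})$, and set $\vec{x}\leftarrow\vec{x}+t\vec{e}_j$
\ENDWHILE
\RETURN $\vec{x}$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{l:greedy}
Let the lattice be fine, and let each $h_u$ be monotone and DR-submodular. Suppose that $\sigma\in(0,1]$ satisfies
\begin{equation}\label{e:root}
h_u\Bigl(\lambda\vec{z}\vee\frac{k}{4d}\vec{1}\Bigr)\geq\sqrt{\sigma\lambda}\,h_u(\vec{z})
\qquad\text{for all }u,\ \vec{z}\geq0,\ \lambda\in(0,1],
\end{equation}
where $\vee$ is the coordinatewise maximum. Then Algorithm~\ref{a:greedy} has ratio $(1-e^{-1/6})\sigma$.
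\end{lem}
\begin{proof}
Fix an iterate $\vec{x}\geq\vec{x}^0$ and a sample $\mu$. For a function $g$, write $\partial g=\sum_j(x_j^*/t)\Delta_jg(\vec{x})$. Put
\[
a_i=H_i(\vec{x}),\qquad a_i^*=\sqrt\sigma\,H_i(\vec{x}^*)\qquad(i=0,1,2).
\]
Each $H_i$ is monotone and DR-submodular. Indeed, a product of nonnegative, nonincreasing, DR-supermodular functions has the same three properties \cite[Lemma 3]{lattice}. We also use
\begin{equation}\label{e:thin}
1-\prod_s(1-\omega p_s)\geq\omega\Bigl(1-\prod_s(1-p_s)\Bigr)\qquad(\omega,p_s\in[0,1]).
\end{equation}
This holds because a nonempty set stays nonempty with probability at least $\omega$ when each element is kept with probability $\omega$.

Let $\vec{y}$ be $\lambda\vec{x}^*$ rounded down to the lattice. Every coordinate of $\vec{x}^0$ is at least $\max\{t,k/(4d)\}$, so $\vec{x}+\vec{y}\geq\lambda\vec{x}^*\vee\frac{k}{4d}\vec{1}$. By \eqref{e:root}, \eqref{e:thin} and DR-submodularity,
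\begin{equation}\label{e:lambda}
\sqrt\lambda\,a_i^*\leq H_i(\vec{x}+\vec{y})\leq a_i+\lambda\,\partial H_i\qquad(0<\lambda\leq1).
\end{equation}
If $a_i=0$, letting $\lambda\to0$ gives $a_i^*=0$. Otherwise take $\lambda=1$ when $\partial H_i\leq a_i$, and $\lambda=a_i/\partial H_i$ when $\partial H_i>a_i$. In all cases,
\[
(a_i^*)^2\leq a_i^2+4a_i\,\partial H_i.
\]
If $a_1a_2>0$, the arithmetic--geometric mean inequality now gives
\begin{equation}\label{e:product}
a_1^*a_2^*\leq\frac12\Bigl(\frac{a_2}{a_1}(a_1^*)^2+\frac{a_1}{a_2}(a_2^*)^2\Bigr)
\leq a_1a_2+2(a_2\,\partial H_1+a_1\,\partial H_2)
\leq a_1a_2+2\,\partial(H_1H_2).
\end{equation}
The resulting bound also holds if $a_1a_2=0$, since then $a_1^*a_2^*=0$.

Write $p\oplus q=p+q-pq$, so that $F_\mu=H_0\oplus(H_1H_2)$. For arguments in $[0,1]$,
\[
(p'\oplus q')-(p\oplus q)\leq(1-q)(p'-p)_++(1-p)(q'-q)_+.
\]
By \eqref{e:thin} and $\sqrt\sigma\geq\sigma$, we have $a_0^*\oplus(a_1^*a_2^*)\geq\sigma F_\mu(\vec{x}^*)$. Combining these facts with \eqref{e:product}, and with \eqref{e:lambda} for $i=0$ and $\lambda=1$, gives
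\[
\sigma F_\mu(\vec{x}^*)-F_\mu(\vec{x})\leq(1-a_1a_2)\,\partial H_0+2(1-a_0)\,\partial(H_1H_2)\leq3\,\partial F_\mu.
\]
The last step holds because, by monotonicity, $\Delta_jF_\mu$ is at least each of $(1-a_1a_2)\Delta_jH_0$ and $(1-a_0)\Delta_j(H_1H_2)$.

Summing over samples yields $\sigma\hat f_c(\vec{x}^*)-\hat f_c(\vec{x})\leq3K\max_j\Delta_j\hat f_c(\vec{x})$. The algorithm makes at least $K/2$ steps. The final deficit is therefore at most $(1-\frac1{3K})^{K/2}\sigma\hat f_c(\vec{x}^*)\leq e^{-1/6}\sigma\hat f_c(\vec{x}^*)$, which gives \eqref{e:goal}.
\end{proof}

\begin{thm}\label{t:greedy}
On fine lattices, Algorithm~\ref{a:greedy} has ratio
\begin{enumerate}
\item[(i)] $0.15$ for monotone DR-submodular strategy functions of elasticity at most $1/2$;
\item[(ii)] $0.15\,\sigma_r(0)$ for pooled instances with curve $r$;
\item[(iii)] $\sigma_r(b)/27$ for personalized instances with curve $r$ and $k/n\geq b>0$.
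\end{enumerate}
\end{thm}
\begin{proof}
We have $1-e^{-1/6}>0.15>4/27$. Condition~\eqref{e:root} holds by definition with $\sigma=1$ in case (i), and with $\sigma=\sigma_r(0)$ in case (ii).

In case (iii), it holds with $\sigma=\sigma_r(b/4)$. To see this, let $y=\max\{\lambda z,b/4\}$. Either $y\geq z$ and $r(y)\geq r(z)$, or $r(y)^2\geq\sigma(y/z)r(z)^2\geq\sigma\lambda\,r(z)^2$.

It remains to show that $\sigma_r(b/4)\geq\sigma_r(b)/4$. Let $b/4\leq y\leq b$ and $z\geq y$, and put $y'=\min\{b,z\}$. Concavity gives $r(y)\geq(y/y')r(y')$. Hence
\[
\frac{r(y)^2}{y}\geq\frac14\cdot\frac{r(y')^2}{y'}\geq\frac{\sigma_r(b)}{4}\cdot\frac{r(z)^2}{z}.\qedhere
\]
\end{proof}

\section{Classification and Examples}
We now combine the hardness bounds with the algorithms.

\begin{cor}\label{c:class}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix a response curve $r$ and consider fine lattices.
\begin{enumerate}
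\item[(a)] Pooled CAM has ratios tending to $1$ as $d/K\to0$ if and only if $r$ is admissible.
\item[(b)] Pooled CAM has a positive constant ratio if and only if $\sigma_r(0)>0$.
\item[(c)] Under SSEH, personalized CAM has a positive constant ratio if and only if $\sigma_r(0)>0$.
\end{enumerate}
\end{cor}
\begin{proof}
The algorithms are given by Theorems~\ref{t:scheme} and \ref{t:greedy}(ii). Theorem~\ref{t:np} gives necessity in (a) and (b). For (c), use Theorem~\ref{t:sse}(ii) with $\gamma=3/4$ and let $b\to0$.
\end{proof}
All three pooled classes occur. The curve $\min\{1,\sqrt z\}$ has index $1$ but is not admissible, so it lies in the middle class. Two standard families skip that class.

\begin{cor}\label{c:weibull}
Let $r(z)=1-\exp(-z^\gamma)$ or $r(z)=z^\gamma/(1+z^\gamma)$, with $0<\gamma<1$. These curves have elasticity at most $\gamma$. On fine lattices:
\begin{enumerate}
\item[(a)] If $\gamma\leq1/2$, pooled and personalized CAM have ratio $1-d/K$.
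\item[(b)] If $\gamma>1/2$, pooled CAM has gap $\rho$ for every $\rho\in(0,1)$.
\item[(c)] If $\gamma>1/2$ and $b\in(0,1]$ is constant, the best ratio for personalized CAM with $k/n\geq b$ is $\Theta_\gamma(b^{2\gamma-1})$, assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{cor}
\begin{proof}
Write $r(z)=\varphi(z^\gamma)$, with $\varphi(v)=1-e^{-v}$ or $\varphi(v)=v/(1+v)$. As $\varphi$ is concave and $\varphi(0)=0$, the elasticity is at most $\gamma$.

Let $L(v)=-\ln(1-\varphi(v)^2)$. We claim that $L'(v)/v$ is nonincreasing. For the first family, \eqref{e:psi} gives $L'/L''=2e^v-3+e^{-v}\geq v$, which implies the claim. For the second, $L'(v)/v=2/((1+v)(1+2v))$. Thus $w\mapsto L(\sqrt w)$ is concave and increasing. For $\gamma\leq1/2$, composing it with the concave function $z^{2\gamma}$ shows that $r$ is admissible. So is each $r(\langle\vec{c}_u,\vec{x}\rangle)$, and Theorem~\ref{t:scheme} gives (a).

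Both curves satisfy $\frac12\min\{1,z^\gamma\}\leq r(z)\leq\min\{1,z^\gamma\}$. For $\gamma>1/2$ and $b\leq1$, it follows that
\[
b^{2\gamma-1}/4\leq\sigma_r(b)\leq4b^{2\gamma-1}.
\]
Theorem~\ref{t:np} gives (b), and Theorems~\ref{t:sse}(i) and \ref{t:greedy}(iii) give (c).
\end{proof}

The experimental curve $2z-z^2$ of \cite{guo} lies between $\min\{1,z\}$ and twice that function, so its index is $\Theta(b)$ for $b\leq1$. Under the assumptions of Corollary~\ref{c:weibull}(c), its best personalized ratio lies between $\Omega(b)$ and $O_\varepsilon(b^{1-\varepsilon})$ for every $\varepsilon>0$. Refining the lattice therefore leaves this curve with essentially the known barrier for densest $k$-subgraph.

On the admissible side, the improvement over the sandwich guarantee is unbounded. Take a personalized instance on a perfect matching, with unit strengths, zero diffusion parameters, $r(z)=1-e^{-\sqrt z}$, $k\leq n$ and a fine lattice. The lower bounding function of \cite{guo} is zero. Their upper bounding function is $\frac12\sum_ur(x_u)$, whose maximum is $\Omega(\sqrt{kn})$. On the other hand, $f_c(\vec{x})\leq\sum_{(u,v)\in E}\sqrt{x_ux_v}\leq k/2$. The data-dependent factor in \cite[Theorem 14]{guo} is thus $O(\sqrt{k/n})$, while Theorem~\ref{t:scheme} gives $1-d/K$.

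\section{Conclusion}
On fine lattices, the approximability of CAM changes at square-root growth of the strategy functions. Log-convexity of $1-h_u^2$ makes the objective concave despite diffusion. In personalized marketing with elasticity bounded below $1$, warm-started greedy is optimal up to a constant factor, assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Two questions remain for the personalized scenario: whether SSEH can be removed, and whether admissibility is necessary for ratios tending to $1$, as it is in the pooled scenario.

\begin{thebibliography}{99}
\bibitem{kempe} D. Kempe, J. Kleinberg, and \'E. Tardos, ``Maximizing the spread of influence through a social network,'' \emph{Theory of Computing}, vol.~11, 2015.
\bibitem{wang} Z. Wang et al., ``Activity maximization by effective information diffusion in social networks,'' \emph{IEEE Trans. Knowl. Data Eng.}, 2017. arXiv:1610.07754.
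\bibitem{guo} J. Guo, T. Chen, and W. Wu, ``Continuous activity maximization in online social networks,'' arXiv:2003.11677, 2020.
\bibitem{yang} Y. Yang, X. Mao, J. Pei, and X. He, ``Continuous influence maximization: What discounts should we offer to social network users?'' in \emph{SIGMOD}, 2016.
\bibitem{lattice} W. Chen, R. Wu, and Z. Yu, ``Scalable lattice influence maximization,'' arXiv:1802.04555.
\bibitem{lu} W. Lu, W. Chen, and L. V. S. Lakshmanan, ``From competition to complementarity: Comparative influence diffusion and maximization,'' \emph{PVLDB}, vol.~9, 2015.
\bibitem{manurangsi} P. Manurangsi, ``Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph,'' in \emph{STOC}, 2017.
\bibitem{ghoshal} S. Ghoshal and E. Lee, ``A characterization of approximability for biased CSPs,'' in \emph{STOC}, 2022.
\bibitem{rashkovits} S. Rashkovits, ``Constant-factor hardness for densest $k$-subgraph from a weighted cut gap,'' arXiv:2612.14509, 2026.
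\bibitem{dry} S. Dughmi, T. Roughgarden, and Q. Yan, ``From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions,'' in \emph{STOC}, 2011.
\bibitem{bv} A. Bhaskara and A. Vijayaraghavan, ``Approximating matrix $p$-norms,'' in \emph{SODA}, 2011.
\bibitem{barak} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, ``Hypercontractivity, sum-of-squares proofs, and their applications,'' in \emph{STOC}, 2012.
\bibitem{rst} P. Raghavendra, D. Steurer, and M. Tulsiani, ``Reductions between expansion problems,'' in \emph{CCC}, 2012.
\bibitem{feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{barman} S. Barman, O. Fawzi, and P. Ferm\'e, ``Tight approximation guarantees for concave coverage problems,'' in \emph{STACS}, 2021. arXiv:2010.00970.
\bibitem{fk} U. Feige and J. Kilian, ``Two-prover protocols: Low error at affordable rates,'' \emph{SIAM J. Comput.}, vol.~30, 2000.
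\bibitem{das} A. Das and D. Kempe, ``Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection,'' in \emph{ICML}, 2011.
\bibitem{kuhnle} A. Kuhnle, J. D. Smith, V. G. Crawford, and M. T. Thai, ``Fast maximization of non-submodular, monotonic functions on the integer lattice,'' in \emph{ICML}, 2018.
\bibitem{hlp} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. Cambridge University Press, 1952.
\bibitem{rs} P. Raghavendra and D. Steurer, ``Graph expansion and the unique games conjecture,'' in \emph{STOC}, 2010.
\bibitem{wapl} Y. Wu, P. Austrin, T. Pitassi, and D. Liu, ``Inapproximability of treewidth and related problems,'' \emph{J. Artif. Intell. Res.}, vol.~49, 2014.
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{pcp} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, 1998.
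\bibitem{raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, 1998.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\end{thebibliography}
\end{document}
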